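# Elementary Distance Functions and Obstacle Avoidance Potentials on Compact Riemannian Homogeneous Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced equations of variational obstacle avoidance contain the Riemannian distance to the obstacle, so they are explicit only when that distance is. We prove that the distance of a compact Riemannian homogeneous space, with an arbitrary invariant metric, is an elementary function on some open set if and only if the space is locally symmetric. Nothing is assumed about the geodesic flow. In particular, a left-invariant metric on a compact simple Lie group has an elementary distance exactly when it is bi-invariant. The result is applied to the rigid body on $\mathrm{SO}(3)$ and to flag manifolds.

## 1. Introduction

Variational path planning on a Riemannian manifold keeps a trajectory away from a point obstacle $x_0$ by adding a potential to the total squared acceleration [5]. A standard choice is

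$$V(y)=\frac{\tau}{1+(d(x_0,y)/D)^{2N}},\qquad \tau,D>0,\quad N\in\mathbb N,\tag{1.1}$$

where $d$ is the Riemannian distance. Goodman and Colombo [8] reduced the resulting necessary conditions on Lie groups and Riemannian homogeneous spaces. For bi-invariant metrics they evaluate the gradient of $V$ through the Lie logarithm. They remark that an explicit computation of $d$ may be impossible beyond cases such as bi-invariant metrics and symmetric spaces. For this reason they treat the rigid body with two metrics, one for the dynamics and one for the potential.

The same difficulty has led to numerical methods and approximations on other homogeneous spaces [7, 10]. The closest impossibility result is due to Wang and Lim [16]. They show that the distance, logarithm and midpoint have no elementary formula on the Stiefel manifolds of $k$-frames in $\mathbb R^n$, $2\le k\le n-2$, with the canonical metric. There the geodesics are matrix exponentials, so there is an explicit equation to study. A general invariant metric offers no such equation, and its geodesic flow need not be integrable. We settle the question for all invariant metrics in the compact case.

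**Theorem 1.1.** *Let $G$ be a compact connected Lie group, and let $M=G/K$ carry any $G$-invariant Riemannian metric. The distance $d$ is elementary on some non-empty open subset of $M\times M$ if and only if $M$ is locally symmetric.*

Here *elementary* means built from algebraic functions, exponentials and logarithms (Definition 2.1).

The argument has four steps. (i) In Lemma 3.3 and Propositions 3.5 and 3.6, an elementary formula for $d$ is shown to produce algebraic first integrals of the geodesic flow, together with algebraic Lagrangians tied to them. (ii) In Propositions 4.3 and 4.4, we show that if a first integral is multivalued, then one of the Lagrangians is invariant under parallel transport. (iii) In Proposition 5.1, poles of the first integrals are excluded on an irreducible non-symmetric space. (iv) In Proposition 5.2, the remaining case is shown to force all geodesics to close.

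Step (i) uses the method of differential forms of Ax [2] and Rosenlicht [14]. Step (ii) adapts the classical geometry of curvature spheres and focal sets [6]. The passage from a parallel function to local symmetry through the Berger–Simons theorem is familiar from rank rigidity [3, 12].

Section 2 contains the background and the case of symmetric spaces. Sections 3 and 4 carry out steps (i) and (ii). Section 5 completes the proof and gives the applications.

## 2. Riemannian Homogeneous Spaces and Elementary Functions

Let $M=G/K$ be as in Theorem 1.1, with base point $o$ and $\mathfrak m=T_oM$. Realize $M$ as an orbit in an orthogonal representation of $G$. It is then a real algebraic manifold, whose polynomial functions are the matrix coefficients of $G$ that descend to $M$. The metric has rational coefficients, equivariant maps are algebraic, and $G\to M$ has algebraic local sections.

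**Definition 2.1.** A complex-valued analytic function on a connected open subset of $M$ or $M\times M$ is *elementary* if it is the last member of a finite list of analytic functions with the following property. Each member is algebraic over the field generated by the coordinates and the earlier members, or is an exponential or a logarithm of an element of that field.

This class includes trigonometric functions and their inverses, eigenvalues, and matrix exponentials and logarithms. We shrink the open set so that no denominator or leading coefficient in the list vanishes. The list can then be differentiated, and it can be composed with any elementary map into that set. In particular, by homogeneity, $d$ is elementary on some open set if and only if $d(x_0,\cdot)$ is.

### 2.1. Functions on the tangent bundle

Let $\varphi_t$ be the geodesic flow and $X$ its generator. Inner products are extended complex bilinearly. For a function $\phi$ on an open subset of $TM$, let $\nabla\phi$ be its gradient along the fibre and $\nabla^h\phi$ its horizontal gradient. Then $X\phi=\langle\nabla^h\phi,v\rangle$. The Euler–Lagrange expression of $\phi$ along geodesics is

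$$\mathcal E\phi:=D_t\nabla\phi-\nabla^h\phi=\nabla(X\phi)-2\nabla^h\phi .\tag{2.1}$$

If $f$ is a first integral, with Hamiltonian vector field $X_f$, then $\nabla f$ is a Jacobi field along each geodesic, and $D_t\nabla f=-\nabla^hf$.

We call $\phi$ *invariant* if the Lie algebra $\mathfrak g$ annihilates it. In the trivialization of $TM$ given by an algebraic local section, such a function depends only on $v\in\mathfrak m$. Since the covariant derivative of a Killing field is skew-symmetric, there is a real skew-symmetric bilinear map $\beta:\mathfrak m\times\mathfrak m\to\mathfrak m$ with

$$\nabla^h\phi(v)=\beta(v,\nabla\phi(v))\quad\text{for every invariant }\phi.\tag{2.2}$$

**Lemma 2.2.** *Suppose that $M$ is locally irreducible and not locally symmetric. If $\nabla^h\phi=0$ on an open subset of $TM$, then $\nabla\phi(v)$ is a multiple of $v$ there.*

*Proof.* All iterated brackets of horizontal vector fields annihilate $\phi$. The metric is analytic, so their values include the action of the holonomy algebra [9, Chapter II, §10]. By the Berger–Simons theorem [15], the restricted holonomy group is transitive on the unit sphere. ∎

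The next fact is known (compare [4, Chapter 7]). We derive the form that we need from two published theorems.

**Lemma 2.3.** *If the unit speed geodesics of $M$ have a common period, then $M$ is locally symmetric.*

*Proof.* Assume $\dim M\ge2$. Every geodesic has a conjugate point after one period, so the universal cover is compact, and we may take $M$ simply connected.

The energy on the free loop space is Morse–Bott. Its non-trivial critical manifolds are copies of finitely many fixed point sets of the periodic geodesic flow, and they recur periodically in the length $s$. Their indices are $cs+O(1)$ with $c>0$. Hence the mod 2 Betti numbers of the free loop space are bounded. By McCleary and Ziller [11], a compact simply connected homogeneous space with this property is diffeomorphic to a symmetric space of rank one.

The homogeneous metrics on these manifolds are listed in [18]. They are symmetric, or arise from a symmetric metric by rescaling the fibres of a Hopf fibration, except that a fibre $S^3$ may carry any left-invariant metric. Such a fibre is totally geodesic. It cannot have three distinct moments of inertia, because Euler's equations then have non-periodic separatrices.

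After a non-trivial rescaling, the Hamiltonian is $\frac12(I_0^2+\epsilon I_1^2)$ with $\epsilon\neq0$. Here $I_0$ is the symmetric norm and $I_1$ is the norm of the vertical part. These are independent commuting functions with periodic flows. The frequency ratio $\epsilon I_1/I_0$ is not constant, so some geodesic is not closed. Apply this first to a fibre $S^3$, if there is one, and then to $M$. ∎

### 2.2. Example 1: Locally Symmetric Spaces

Let $M$ be locally symmetric. Its universal cover is $\mathbb R^l\times M_0$, with $M_0$ a compact symmetric space. For nearby $x,y\in M_0$, the geodesic symmetries satisfy $s_ys_x=\mathrm{Exp}(2\xi)$, where $\xi$ is a Killing field with $|\xi(x)|=d(x,y)$. So the distance of the cover is given by a matrix logarithm.

The universal cover of $G$ is the product of a vector group and a compact group, and it acts on $\mathbb R^l\times M_0$. Its matrix coefficients are elementary in the coordinates of $G$. Composing with a local section of $G\to M$, we see that the local isometry $M\to\mathbb R^l\times M_0$ is elementary. This proves the "if" part of Theorem 1.1.

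## 3. First Integrals and Lagrangians Associated with an Elementary Distance

The function $E=\frac12d^2$ is analytic near the diagonal. Write

$$y=\exp_xv,\qquad z=(x,v),\qquad z'=\varphi_1z,\qquad t=|v|=d(x,y),$$

and let $p,p'$ be the covectors dual to $z,z'$. The first variation formula is $\mathrm dE=p'\,\mathrm dy-p\,\mathrm dx$.

Let $F$ be the algebraic closure of the field of rational functions of $(x,y)$. Let $L_0$ be the field generated by those rational functions, by $E$ and by all its partial derivatives. It contains the coordinates of $z$ and $z'$. Let $L$ be its algebraic closure. We use two assumptions.

> **H1:** $K$ is connected, and $L$ lies in a tower $F=F_0\subsetneq\dots\subsetneq F_r$ of algebraically closed differential fields with constants $\mathbb C$. Each $F_i$ is algebraic over $F_{i-1}(\theta_i,u_i)$, where $\mathrm du_i=u_i\,\mathrm d\theta_i$, $u_i\ne0$, and one of $\theta_i,u_i$ lies in $F_{i-1}$.
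>
> **H2:** $M$ is locally irreducible and not locally symmetric.

Our aim is to show that they are incompatible. Assumption **H1** is in force through Proposition 5.2.

Elements of $L_0$ are quotients of power series in $v$. By Puiseux's theorem, $L$ embeds in the field of series $\sum_a\phi_a(x,v)$, where $\phi_a$ is algebraic and homogeneous in $v$ of rational degree $a$. Any finitely many elements of $L$ converge on a common *sector* $\{sz:z\in U,\ 0<s<s_0\}$, where $U$ is an open set of unit vectors and $sz=(x,sv)$.

Let $\Gamma$ be the group of automorphisms of the algebraic functions of $z$ that fix $v$ and all algebraic functions of $x$. It acts termwise on these series. It fixes $L_0$, preserves $L$, and commutes with differentiation. Since $E$ is real, the constructions below are also compatible with complex conjugation.

### 3.1. Flat forms

For a field $A\supset\mathbb C$, let $\mathrm D:A\to\Omega_A$ be the universal derivation over $\mathbb C$. Unlike $\mathrm d$, it treats algebraically independent functions as independent variables. If $A$ is a differential field with constants $\mathbb C$, we call a form in $\Omega_A$ *flat* when it is closed and vanishes on the ordinary partial derivatives.

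**Lemma 3.1.** *(a) Let $B\subset A$ be algebraically closed, and let $\gamma_k\in B$ be linearly independent over $\mathbb Q$. If $\sum\gamma_k\,\mathrm Dw_k/w_k=\mathrm D\vartheta$ in $\Omega_{A/B}$, then $\vartheta$ and all $w_k$ lie in $B$.*

*(b) If $\sum h_j\eta_j=0$, where the $\eta_j$ are flat and the $h_j\in A$ are linearly independent over $\mathbb C$, then all $\eta_j$ vanish.*

*Proof.* Part (a) is [14, Proposition 4]; see also [2]. For (b), Cartan's formula shows that flat forms have zero Lie derivative along the partial derivatives. Differentiating a shortest relation then shows that flat forms independent over $\mathbb C$ are independent over $A$. Now expand the $\eta_j$ in a basis of their complex span. ∎

**Lemma 3.2.** *Let $\mathcal H$ be the complex vector space of flat forms of $L$. A basis $\omega_1,\dots,\omega_m$ of $\mathcal H$, together with $\mathrm Dx,\mathrm Dy$, is a basis of $\Omega_L$. Every $\omega\in\mathcal H$ can be written as*

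$$\omega=\sum_k\gamma_k\frac{\mathrm Dw_k}{w_k}-\mathrm D\vartheta,\qquad w_k,\vartheta\in L,\tag{3.1}$$

*with $\gamma_k\in\mathbb C$ linearly independent over $\mathbb Q$.*

*Proof.* The flat forms $\varpi_i=\mathrm Du_i/u_i-\mathrm D\theta_i$ are a basis of the forms of $F_r$ that vanish on the partial derivatives. Those forms of $L$ that vanish on the partial derivatives span a subspace stable under Lie derivatives. Its reduced echelon basis therefore consists of constant combinations $\sum c_i\varpi_i$.

Expand the $c_i$ with integer coefficients in numbers $\gamma_k$ independent over $\mathbb Q$. This gives (3.1), with each $w_k$ a monomial in those $u_i$ for which $c_i\neq0$. Lemma 3.1(a), with $B=L$, gives $w_k,\vartheta\in L$. ∎

By Lemma 3.1(a), $\omega$ determines the tensor $\sum\gamma_k\otimes w_k\in\mathbb C\otimes(L^*/\mathbb C^*)$. Conversely the tensor determines $\omega$, because an exact flat form is zero. The *support* of $\omega$ is the rational span of the $w_k$ in $L^*/\mathbb C^*$. Let $\mathcal U$ be the span of all supports.

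By the first variation formula, there are $f_j\in L$ with

$$p'\,\mathrm Dy-p\,\mathrm Dx-\mathrm DE=\sum_jf_j\,\omega_j.\tag{3.2}$$

Let $\delta_j$ and $\varepsilon_j$ be the derivations of $L$ dual to the $\omega_j$ that annihilate $(x,y)$ and $(x,v)$, respectively. Both coframes are closed. Hence the $\delta_j$ commute with the partial derivatives in $(x,y)$, and the $\varepsilon_j$ commute with each other and with the partial derivatives in $(x,v)$.

**Lemma 3.3.** *The $f_j$ are linearly independent over $\mathbb C$. They are invariant algebraic first integrals, homogeneous of degree one, and $\varepsilon_jz'=X_{f_j}(z')$.*

*Proof.* By (3.2), $f_j=-\delta_jE$. A constant combination of the $\delta_j$ that annihilates $E$ annihilates $L$. This gives independence.

Apply $\delta_j$ to the invariance of $E$ under $\mathfrak g$, and to the equations $|\mathrm{grad}_xE|^2=|\mathrm{grad}_yE|^2=2E$. We find that $f_j$ is invariant, and that $f_j/d$ is unchanged when either endpoint moves along the geodesic. So $f_j$ is a first integral of degree one. Its series has a single term, so it is algebraic.

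Finally, differentiating (3.2) gives $\mathrm Dp'\wedge\mathrm Dy-\mathrm Dp\wedge\mathrm Dx=\sum\mathrm Df_j\wedge\omega_j$. Contract with $\varepsilon_j$ and evaluate on the partial derivatives. The result is Hamilton's equations for $\varepsilon_jz'$. ∎

Let $\mathcal I$ be the span of the $f_j$. By (3.2), $\mathcal I$ and $\mathcal H$ are dual representations of $\Gamma$, which acts on them through a finite group. We write $\omega(f)$ for the pairing, and $\delta_f,\varepsilon_f$ for the derivations attached to $f\in\mathcal I$.

Call $f\in\mathcal I$ and $u\in\mathcal U$ *compatible* if $\delta_fu/u\in\mathbb C$. The order of the operations in an elementary formula enters only through the next lemma.

**Lemma 3.4.** *(a) For each non-zero subspace $\mathcal J\subset\mathcal I$, some $\omega\in\mathcal H$ is non-zero on $\mathcal J$ and has support compatible with all of $\mathcal J$.*

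*(b) For non-zero $\omega,\omega'\in\mathcal H$, some $f\in\mathcal I$ is compatible with both supports and has $\omega(f)\ne0$ or $\omega'(f)\ne0$.*

*Proof.* Let $\Delta_i$ be the derivations of $F_r$ over $F$ dual to the $\varpi_i$. Then $\Delta_i$ annihilates $F_{i-1}$, and $\Delta_iu_i/u_i\in\{0,1\}$. Its restriction to $L$ is $\delta_{g_i}$ for some $g_i\in\mathcal I$, and the $g_i$ span $\mathcal I$.

If $\omega$ vanishes on $g_{i+1},\dots,g_r$, its support involves only $u_1,\dots,u_i$. The support is then compatible with $g_i,\dots,g_r$. For (a), take the largest $i$ with $\mathcal J\subset\operatorname{span}(g_i,\dots,g_r)$, and such an $\omega$ that is non-zero on $\mathcal J$. For (b), take the last $g_i$ on which $\omega$ or $\omega'$ is non-zero. ∎

### 3.2. The associated Lagrangians

An algebraic function on $\mathfrak m$ is *integral* if it satisfies a monic equation with polynomial coefficients.

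**Proposition 3.5.** *Every class in $\mathcal U$ has a representative*

$$u(z)=\exp\int_0^1\nu_u(\varphi_sz)\,ds,\tag{3.3}$$

*where $\nu_u$ is invariant, homogeneous of degree one, integral, and contained in the field $\mathbb C(\mathfrak m)(\mathcal I)$. Moreover, $u$ is algebraic over $\mathbb C(z,z')$.*

*Proof.* It suffices to treat the functions $u=w_k$ in (3.1).

Take three consecutive points on a geodesic, labelled $0,1,2$, with all three pairs in the sector. Pull (3.2) back along the three pairs, to the meromorphic functions on the space of such triples. After division by $d$, the left side is additive, and $f_j/d$ is the same for all three pairs. Lemma 3.1(b) gives $\omega^{02}=\omega^{01}+\omega^{12}$ for every $\omega\in\mathcal H$.

By Lemma 3.1(a), after multiplying $u$ by a constant,

$$u((s+s')z)=u(sz)\,u(s'\varphi_sz).$$

The left side is analytic at $s'=0$. Differentiating there gives (3.3), where $\nu_u$ is the term of degree one in $u$. The same two applications of Lemma 3.1 show that the elements of $G$ near the identity fix $\omega$ and $u$. So $\nu_u$ is invariant.

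An element of $\Gamma$ that fixes $\mathcal I$ pointwise also fixes $\mathcal H$ and $\mathcal U$. Hence $\nu_u\in\mathbb C(\mathfrak m)(\mathcal I)$.

Let $\mathcal O$ be the ring of holomorphic germs on the complexified tangent bundle, at the foot of a ray of the sector. The functions $w_k,\vartheta$ are meromorphic on a normal finite cover of this germ, and $\mathrm d\vartheta=\sum\gamma_k\,\mathrm dw_k/w_k$. Taking residues along any prime divisor gives $\sum\gamma_k\operatorname{ord}w_k=0$. So every $w_k$ has order zero, and $\vartheta$ has no pole. Thus

$$w_k,\ w_k^{-1}\text{ and }\vartheta\text{ are integral over }\mathcal O.\tag{3.4}$$

Automorphisms of $L$ over $L_0$ preserve $\mathcal U$. Each root of the minimal polynomial $\Pi(T)\in\mathcal O[T]$ of $u-1$ therefore has the form $cu'-1$, with $u'$ as in (3.3). The lowest homogeneous part of $\Pi$ in $(T,v)$ is a non-zero multiple of $\prod(T-\nu_{u'})$, the product taken over the roots with $c=1$. So $\nu_u$ is integral.

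Finally, let $B$ be the algebraic closure of $\mathbb C(z,z')$. It contains the $f_j$, and (3.2) gives $\sum f_j\omega_j=0$ in $\Omega_{L/B}$. By Lemma 3.1(a), the corresponding combination of tensors vanishes in $B\otimes(L^*/B^*)$. The $f_j$ are independent over $\mathbb C$, so each tensor vanishes there. Hence all supports lie in $B^*/\mathbb C^*$. ∎

**Proposition 3.6.** *Let $f$ and $u$ be compatible, and put $\nu=\nu_u$. Then $\nu(v+s\nabla f(v))$ is an affine function of $s$, and*

$$\langle\mathcal E\nu,\nabla f\rangle=\langle\mathcal E\nu,\nabla^hf\rangle=0.\tag{3.5}$$

*Proof.* Write $\theta=\log u$, $\delta=\delta_f$ and $\varepsilon=\varepsilon_f$. All derivatives of $\theta$ are understood as elements of $L$. The radial derivation $R=\sum v^i\partial/\partial v^i$ commutes with $\varepsilon$, and $R\theta=\nu(z')$. Hence $R\,\varepsilon^k\theta=(X_f^k\nu)(z')$, and

$$\varepsilon^k\theta=\psi_k(z)+\int_0^1(X_f^k\nu)(\varphi_sz)\,ds,\qquad k\ge1,\tag{3.6}$$

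with $\psi_k$ homogeneous of degree zero. In particular $\varepsilon^k\theta$ has no term of negative degree.

On the other hand, $\varepsilon=\delta+\sum(\varepsilon y^i)\,\partial/\partial y^i$. By compatibility, $\delta$ annihilates all partial derivatives of $\theta$ in $y$. So for $k\geq2$, $\varepsilon^k\theta$ is given by the chain rule in terms of these derivatives and the $\varepsilon^jy$.

A derivative of order $j$ begins with the corresponding fibre derivative of $\nu$, which has degree $1-j$. Each $\varepsilon^jy$ begins in degree at least zero, and $\varepsilon y$ begins with $\nabla f$. The term of degree $1-k$ in $\varepsilon^k\theta$ is therefore $\partial^k\nu(\nabla f,\dots,\nabla f)$. It vanishes for all $k\ge2$, which is the first assertion.

Next, $\delta=\varepsilon+\sum(\delta v^i)\,\partial/\partial v^i$ and $\delta y=0$. Let $\eta$ be the Jacobi field along $s\mapsto\exp_x(sv)$ with $\eta(0)=\nabla f(v)$ and $\eta(1)=0$. By (3.3) and (3.6), $\delta\theta-\psi_1$ is the first variation of $\int\nu$ in the direction $\eta$. Thus

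$$\delta\theta=\psi_1-\langle\nabla\nu,\nabla f\rangle-\int_0^1\langle\mathcal E\nu(\varphi_sz),\eta(s)\rangle\,ds.$$

In a parallel frame, $\eta(s)=(1-s)\nabla f(v)+O(|v|^2)$. The terms of degrees one and two in the integral are therefore $\frac12\langle\mathcal E\nu,\nabla f\rangle$ and $\frac16\langle D_t\mathcal E\nu,\nabla f\rangle$. Both vanish, because $\delta\theta$ is constant. Differentiating the first along the geodesic and using the second gives (3.5). ∎

## 4. Multivalued First Integrals and Holonomy

Write $\mathcal I=\mathcal I^\Gamma\oplus\mathcal J$, where $\mathcal J$ is the sum of the non-trivial isotypic components. The elements of $\mathcal I^\Gamma$ are rational. In this section we assume $\mathcal J\ne0$.

Let $\mathcal V$ be the complex span of the $\nu_u$ for which $u$ is compatible with all of $\mathcal J$. It lies in $\mathbb C(\mathfrak m)(\mathcal J)$, and it is stable under $\Gamma$ and complex conjugation. The form $\omega$ in Lemma 3.4(a) is not fixed by $\Gamma$, so some element of its support is not fixed either. Hence $\mathcal V$ contains a non-linear function.

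Let $\mathcal Z\subset\mathbb C(\mathfrak m)$ be the field generated by $|v|^2$ and the $\Gamma$-invariants of $\mathbb C(\mathcal J)$. It is generated by real first integrals. At a generic point their gradients span

$$\mathfrak a(v)=\operatorname{span}\{v,\ \nabla f(v):f\in\mathcal J\}.$$

For $g\in\mathcal Z$ and $\nu\in\mathcal V$, Proposition 3.6 and homogeneity give

$$\nu(v+s\nabla g)=\nu+s\langle\nabla\nu,\nabla g\rangle,\qquad\langle\mathcal E\nu,\nabla g\rangle=\langle\mathcal E\nu,\nabla^hg\rangle=0.\tag{4.1}$$

These algebraic identities hold on all branches. Let $\mathcal C\subset\mathfrak m_{\mathbb C}$ be the branch hypersurface of $\mathcal V$. Off $\mathcal C$, all branches of elements of $\mathcal V$ are holomorphic. We put $n=\dim\mathfrak m$, and we pass to smaller open sets without comment.

**Lemma 4.1.** *Each component of $\mathcal C$ is a zero divisor of some non-zero $g\in\mathcal Z$. The real points of $\mathcal C$ form a set of dimension at most $n-2$.*

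*Proof.* Extend the valuation of the component to $\mathbb C(\mathfrak m)(\mathcal J)$. If it were trivial on $\mathbb C(\mathcal J)$, that field would embed in the residue field. The inertia group would then fix $\mathcal J$, and so be trivial. Hence the valuation is non-trivial on $\mathbb C(\mathcal J)$, and therefore on $\mathcal Z$.

Near a generic point of the component, write $g=h^j$ with $h$ a reduced local equation and $j>0$. Suppose $\langle\nabla h,\nabla h\rangle\ne0$ there. Then the nearby lines $v+s\nabla g(v)$ cross $\mathcal C$ transversally. By (4.1), every branch of every $\nu$ is affine on them, and so has no monodromy around $\mathcal C$. This is a contradiction.

So the normal of $\mathcal C$ is null at every smooth point. Since $\mathcal C$ is defined over $\mathbb R$, all its real points are singular. ∎

For a real $g\in\mathcal Z$, put $A=\operatorname{Hess}g$. We work on a real open set where the eigenvalues of $A$ have constant multiplicities. To an eigenvalue $k$, with eigenspace $W$, we attach the *focal map*

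$$q(v)=\nabla g(v)-k(v)v,\qquad \mathrm dq(w)=(A-k)w-(\partial_wk)v.\tag{4.2}$$

For sections $e,e'$ of $W$ and any $w$, we have

$$\langle(\partial_wA)e,e'\rangle=(\partial_wk)\langle e,e'\rangle,\tag{4.3}$$

and the left side is symmetric in $w,e,e'$.

**Lemma 4.2.** *For all $\nu\in\mathcal V$ and $g\in\mathcal Z$, we have $(\operatorname{Hess}\nu)\nabla g=0$. If $g$ is real and $\operatorname{Hess}\nu$ does not vanish on $W$, then $k$ and $q$ are constant along $W$.*

*Proof.* We may take $g$ real. Put $\psi=\langle\nabla\nu,\nabla g\rangle$. The first assertion says that $\partial_e\psi=k\,\partial_e\nu$ for every eigenvalue $k$ and all $e\in W$. By (4.1) and homogeneity, $\psi-s\nu$ is one of the finitely many values of $\nu$ at $\nabla g-sv$, for every $s$.

Suppose first that $q(v)\notin\mathcal C$. Near $s=k$ we then have $\psi-s\nu=\hat\nu(\nabla g-sv)$ for a holomorphic branch $\hat\nu$. Differentiating along $e$, with $s$ held at the value $k(v)$, gives the claim.

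Suppose instead that $q$ takes values in $\mathcal C$. By Lemma 4.1, $\mathrm dq$ has rank at most $n-2$. If $\dim W=1$ and $\partial_ek\ne0$, then by (4.2) the image of $\mathrm dq$ contains $v$, and hence the image of $A-k$. This is impossible. If $\dim W\ge2$, then $\partial_ek=0$ by the symmetry in (4.3). So $k$ and $q$ are constant along $W$. The value $\psi-k\nu$ of $\nu$ at $q$ is then constant along $W$ as well, which again gives the claim.

Thus $\nabla\psi=A\nabla\nu$. In the first case it follows that $\nabla\hat\nu(\nabla g-sv)=\nabla\nu(v)$. Differentiating this along $e$ gives $(\operatorname{Hess}\nu)e=0$. This proves the second assertion. ∎

**Proposition 4.3.** *There is a real semialgebraic submanifold $\Sigma\subset\mathfrak m$, of codimension at least two and with $q\in T_q\Sigma$ for all $q\in\Sigma$, having the following properties. In tubular coordinates $v=q+w$, with $w\perp T_q\Sigma$, the function $\rho=|w|$ is a branch of an element of $\mathcal V$. Every $g\in\mathcal Z$ depends only on $q$ and $|w|^2$.*

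*Proof.* Let $\mathfrak c(v)$ be the common kernel of the Hessians of all $\nu\in\mathcal V$. It is a real rational distribution, and it contains $\mathfrak a(v)$ by Lemma 4.2. By the symmetry of third derivatives it is totally geodesic, and it contains $v$. So its leaves are open subsets of the linear spaces $\mathfrak c(v)$. Every $\nabla\nu$ is constant on them.

Differentiating $(\operatorname{Hess}\nu)\nabla g=0$ shows that $(\operatorname{Hess}\nu)A$ is symmetric. Hence $A$ commutes with $\operatorname{Hess}\nu$ and preserves $\mathfrak c^\perp$.

*Step 1: choice of $g$.* Let $g_i\in\mathcal Z$ be real functions whose gradients span $\mathfrak a$. Take $g=\sum c_ig_i+\frac r2\sum g_i^2$ with real constants $c_i,r$. Then

$$A=\sum(c_i+rg_i)\operatorname{Hess}g_i+rB,\qquad B=\sum\nabla g_i\otimes\nabla g_i .$$

Fix $v$ and the numbers $c_i+rg_i(v)$, and vary $r$. The eigenvalues $k$ of $A$ on $\mathfrak c^\perp$ do not change. Away from finitely many $r$, the space $\ker(A-k)$ has a basis depending smoothly on $r$. Differentiating $(A-k)e=0$ and pairing with $e$ gives $\langle Be,e\rangle=0$, so $e\perp\mathfrak a$.

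By Fubini's theorem we may therefore choose $g$ so that, at generic $v$, the full eigenspaces of these eigenvalues are orthogonal to $\mathfrak a$. Fix a non-linear $\nu\in\mathcal V$ and an eigenspace $W$ on which $\operatorname{Hess}\nu\neq0$. Then $W\perp\mathfrak a$, and $k$ and $q$ are constant along $W$.

*Step 2: curvature spheres.* For sections $e,e'$ of $W$, (4.3) gives $(A-k)\partial_ee'=-\langle e,e'\rangle\nabla k$. So $W$ is integrable. Its leaves have second fundamental form $\langle e,e'\rangle\eta$, where $\eta\perp W$ and $(A-k)\eta=-\nabla k$. Since $W\perp v$, we have $\langle\eta,v\rangle=-1$.

By (4.2), the image of $\mathrm dq$ is orthogonal to $W\oplus\mathbb R\eta$ and has dimension at least $n-\dim W-1$. Hence the image of $q$ is a submanifold $\Sigma$ with normal space $N_q=W\oplus\mathbb R\eta$.

The leaf $S$ of $W$ through $v$ lies in $v+N_q$ and in a level set of $|v|$. So it is an open part of a sphere

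$$\{c+\rho\,\mathbf n:\ \mathbf n\in N_q,\ |\mathbf n|=1\},\qquad c\in T_q\Sigma,\quad\rho>0.$$

The vector $q\in\mathfrak a$ is orthogonal to all tangent spaces of $S$, and these span $N_q$. Therefore $q\in T_q\Sigma$.

*Step 3: the gradient of $\nu$ on $S$.* The functions of $\mathcal J$ are constant on $S$. Since $\nu\in\mathbb C(\mathfrak m)(\mathcal J)$, its restriction to a generic $S$ is rational. It is also integral and of degree one. So it is a section of the hyperplane bundle on the smooth projective quadric containing $S$. This means that $\nu|_S=\text{const}+\rho\langle b,\mathbf n\rangle$ for some $b\in N_q\otimes\mathbb C$.

The number $\langle\nabla\nu,q\rangle=\psi-k\nu$ is a value of $\nu$ at $q$, so locally it depends only on $q$. Its differential is $\langle\nabla\nu,\mathrm dq\rangle$, because $q\in\mathfrak c$. Thus the component of $\nabla\nu$ in $T_q\Sigma$ is constant on $S$.

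The component of $\nabla\nu$ in $W$ equals that of $b$. Euler's identity $\nu=\langle\nabla\nu,c+\rho\mathbf n\rangle$ shows that $\langle\nabla\nu-b,\mathbf n\rangle$ is constant on $S$. Consequently

$$\nabla\nu=a+\lambda\mathbf n,\qquad a\text{ and }\lambda\text{ constant on }S.\tag{4.4}$$

*Step 4: antipodal points.* Let $\mathcal G(v)$ be the unordered tuple of the gradients of all conjugates of $\nu$. Both $\mathfrak c$ and $\mathcal G$ are rational maps into projective varieties. So they are defined at a generic point $(q,[\mathbf n])$ of the exceptional divisor of the blow-up along the Zariski closure of $\Sigma$.

Both maps are constant on the line $q+sv\subset\mathfrak c(v)$, whose normal direction at $q$ is $[\mathbf n]$. The pairs $(q,[\mathbf n])$ that arise are Zariski dense in the divisor. For generic $v$ we therefore have $\mathfrak c(v)=\mathfrak c(q,[\mathbf n])$ and $\mathcal G(v)=\mathcal G(q,[\mathbf n])$. In particular,

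$$c+\rho\mathbf n\in\mathfrak c(q,[\mathbf n]),\qquad a+\lambda\mathbf n\in\mathcal G(q,[\mathbf n]).$$

These algebraic relations hold for $\mathbf n$ in an open part of the unit sphere of $N_q$. That sphere is irreducible, so they also hold for $-\mathbf n$. Since $[-\mathbf n]=[\mathbf n]$, we conclude that $\mathbf n\in\mathfrak c(v)$, and that some conjugate $\sigma\nu$ has gradient $a-\lambda\mathbf n$ at $v$. One choice of $\sigma$ works on an open set.

Put $\phi=\nu-\sigma\nu\in\mathcal V$. Its gradient $2\lambda\mathbf n$ lies in the kernel of its Hessian, so $\lambda$ is constant. By (4.4) and the choice of $W$, $\lambda\neq0$. On $\mathfrak c(v)$, the function $\phi/2\lambda$ has the branch $\langle\cdot,\mathbf n\rangle$. Its value at $q+s\mathbf n$ is $s$. Hence $|w|$ is a branch of $\phi/2\lambda$.

Finally, $\operatorname{Hess}\nu$ equals $\lambda/\rho$ times the identity on $W$, so $W\perp\mathfrak c(v)$. For any $g\in\mathcal Z$, the vector $\nabla g(q+s\mathbf n)$ lies in $\mathfrak c(v)$. It is therefore orthogonal to $W=N_q\cap\mathbf n^\perp$. So $g$, which is rational in $w$, is invariant under rotations of $w$. ∎

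**Proposition 4.4.** *The function $\rho$ of Proposition 4.3 satisfies $\nabla^h\rho=0$. If **H2** holds, then $\mathcal J=\mathbb C|v|$.*

*Proof.* Write $v=q+\rho\mathbf n$. Then $\nabla\rho=\mathbf n$, and (2.2) gives $\nabla^h\rho=\beta(q,\mathbf n)$.

The function $\rho$ branches along the complex hypersurface $\langle w,w\rangle=0$. By Lemma 4.1 and Proposition 4.3, some $g\in\mathcal Z$ equals $|w|^{2j}$ times a non-vanishing analytic function near a generic point of $\Sigma$, with $j>0$. So a scalar multiple of $\nabla g(q+\rho\mathbf n)$ tends to $\mathbf n$ as $\rho\to0$. The same multiple of $\nabla^hg$ tends to $\beta(q,\mathbf n)$.

The limit of $Xg=0$ is $\langle\beta(q,\mathbf n),q\rangle=0$. Hence

$$X\rho=\rho\,\kappa(q,\mathbf n),\qquad\kappa(q,\mathbf n):=\langle\beta(q,\mathbf n),\mathbf n\rangle.$$

By (2.1), $\mathcal E\rho$ is bounded and $\langle\mathcal E\rho,\mathbf n\rangle=\kappa-2\kappa$. The limit of $\langle\mathcal E\rho,\nabla g\rangle=0$ therefore gives $\kappa=0$.

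It follows that $\mathcal E\rho=-2\beta(q,\mathbf n)$. The limit of $\langle\mathcal E\rho,\nabla^hg\rangle=0$ now says that the real vector $\beta(q,\mathbf n)$ has length zero. Thus $\nabla^h\rho=0$.

Under **H2**, Lemma 2.2 makes $\mathbf n$ a multiple of $q+\rho\mathbf n$. Since $q\perp\mathbf n$, this forces $\Sigma=\{0\}$. Then every element of $\mathcal Z$ is radial, and so is every element of $\mathcal J$. ∎

## 5. Rational First Integrals and the Proof of the Main Theorem

Under **H1** and **H2**, we now know that $\mathcal I=\mathcal I^\Gamma$ or $\mathcal I=\mathcal I^\Gamma\oplus\mathbb C|v|$.

**Proposition 5.1.** *Under **H1** and **H2**, every element of $\mathcal I^\Gamma$ is linear in $v$.*

*Proof.* Otherwise some element has a pole along an irreducible conical hypersurface $\mathcal P\subset\mathfrak m_{\mathbb C}$.

*Step 1: $\mathcal P$ is a hyperplane.* Take a normal finite cover as in the proof of Proposition 3.5, on which the $f_j$ and the functions in the $\omega_j$ are meromorphic. Choose a prime divisor over $\mathcal P$, with uniformizer $h$ and field of meromorphic functions $\Bbbk$. Let $j_0>0$ be the largest pole order along it in $\mathcal I$.

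Choose the basis of $\mathcal I$ so that the non-zero residue classes $\overline{h^{j_0}f_j}\in\Bbbk$ are independent over $\mathbb C$. By (3.4), all functions in (3.2) other than the $f_j$ are regular along the divisor. Every derivation of $\Bbbk$ lifts coefficientwise to the completed valuation ring $\Bbbk[[h]]$. Multiplying (3.2) by $h^{j_0}$ and reducing therefore gives

$$\sum_j\overline{h^{j_0}f_j}\;\omega_j|_{\Bbbk}=0\quad\text{in }\Omega_\Bbbk.$$

By Lemma 3.1(b), some basis element $\omega$ restricts to zero, and vanishes on every $f\in\mathcal I$ that has no pole along $\mathcal P$. In particular $\omega$ vanishes on $\mathcal J$, so $\Gamma$ fixes it, and fixes its support pointwise.

Take $u\ne1$ in that support. Then $b:=\nu_u$ is rational and integral, so it is a non-zero linear form. By Lemma 3.1(a), $u=1+b+O(|v|^2)$ is constant on the cone $\mathcal P$. Hence $\mathcal P=\ker b$. Since $K$ is connected, we may regard $b$ as an invariant complex $1$-form on $M$.

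*Step 2: $b$ is closed.* Apply Lemma 3.4(b) to $\omega$ and its complex conjugate. After conjugating $\mathcal P$, $\omega$ and $u$ if necessary, we obtain $f\in\mathcal I$ that has a pole along $\mathcal P$ and is compatible with $\bar u$. The leading polar terms of $Xf=0$ and of (3.5) give

$$Xb=0,\qquad\langle\mathcal E\bar b,\nabla b\rangle=\langle\mathcal E\bar b,\nabla^hb\rangle=0\qquad\text{on }\mathcal P.$$

Thus $Xb=\kappa b$ for a linear form $\kappa$. By (2.1), $\mathcal Eb=\kappa\nabla b-2\nabla^hb$ on $\mathcal P$, and so $\langle\mathcal E\bar b,\mathcal Eb\rangle=0$ there.

The vector $\mathcal Eb(v)$ is dual to $i_v\mathrm db$. Hence $i_v\mathrm db=0$ for every real $v\in\ker b$. Pulled back to $\mathfrak g$, the real kernel of $b$ is therefore an ideal of codimension at most two. A compact Lie algebra of dimension at most two is abelian. So $b$ vanishes on $[\mathfrak g,\mathfrak g]$, and $\mathrm db=0$.

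*Step 3: $b$ is imaginary.* Suppose $b_1=\operatorname{Re}b\ne0$. For some Killing field $\xi$ from $\mathfrak g$, the function $b_1(\xi)$ is a non-zero constant. So $b_1(v)\langle\xi,v\rangle$ has non-zero integral over the unit tangent bundle.

Since $\langle\xi,v\rangle$ is a first integral, the Birkhoff average of $b_1$ is not almost everywhere zero. Its mean is zero, so it is positive on a set of positive measure. On that set, $|u(sz)|$ grows exponentially as $s\to\infty$.

By Proposition 3.5, $u(sz)$ satisfies a non-trivial equation whose coefficients are polynomials in $(z,\varphi_sz,s)$. By analyticity the equation holds for all unit vectors $z$ and all $s$. Consider its leading coefficient, and in it the highest power of $s$ whose coefficient $Q(z,\varphi_sz)$ is not identically zero. Exponential growth forces $Q(z,\varphi_sz)\to0$.

For recurrent $z$, this gives $Q(z,\varphi_sz)=0$ for all $s$. By Poincaré recurrence and analyticity, $Q(z,\varphi_sz)$ vanishes identically. This is a contradiction.

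*Step 4: conclusion.* The form $b_2=\operatorname{Im}b$ is real, non-zero and closed, and $Xb_2=\kappa b_2$. So its covariant derivative is $\frac12(\kappa\otimes b_2+b_2\otimes\kappa)$. Its length is constant, so $|b_2|^2\kappa+\langle\kappa,b_2\rangle b_2=0$, and hence $\kappa=0$. Thus $b_2$ is parallel, which contradicts **H2**. ∎

**Proposition 5.2.** *Assumptions **H1** and **H2** cannot both hold.*

*Proof.* Suppose that they do. By Proposition 5.1, $\mathcal I^\Gamma$ is spanned by the momenta of real $G$-invariant Killing fields. These commute, because the $\varepsilon_f$ do. The closure of the group they generate is a torus $T$ of isometries. It commutes with $G$, so it acts freely. It is not transitive, since $M$ is not flat.

Let $\phi$ be a $T$-invariant polynomial on $M$. By Lemma 3.3, $\phi(y)$ lies in the common kernel $L'$ of the $\varepsilon_f$ with $f\in\mathcal I^\Gamma$. This field has transcendence degree $\dim\mathcal J\le1$ over $\mathbb C(z)$. Let $P_0$ be the field of algebraic functions of $(x,v/|v|)$. If $\mathcal J=0$, then $\phi(y)$ is algebraic over $P_0(t)$.

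Suppose $\mathcal J=\mathbb C|v|$, and let $\sigma\in\Gamma$ change the sign of $|v|$. It acts on $\mathcal U$ as a non-trivial involution, so $\sigma u=u^{-1}$ for some $u\neq1$. Then $\nu_u/|v|$ is rational and $\nu_u^2$ is a quadratic form. Hence $\nu_u=c|v|$ and $u=e^{ct}$, with $c\ne0$.

For every $f\in\mathcal I$, the element $\varepsilon_fu/u$ is constant, because $\varepsilon_f$ annihilates the logarithmic derivatives of $u$. For $f\in\mathcal I^\Gamma$, applying $\sigma$ shows that this constant is zero. So $L'$ is the algebraic closure of $P_0(t,u)$.

Let $\partial_t$ denote the derivative along unit speed geodesics. The derivation $\partial_t-\varepsilon_{|v|}$ annihilates $y$. On $L'$ it acts as $\partial/\partial t+c'u\,\partial/\partial u$ for a constant $c'$. Its kernel there is $P_0$ if $c'\ne0$, and is the algebraic closure of $P_0(u)$ if $c'=0$. In both cases $\phi(y)$ is algebraic over $P_0(e^{ct})$.

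Thus, for an open set of unit speed geodesics $\gamma$, the bounded analytic function $\phi(\gamma(t))$ is algebraic of bounded degree in $t$ or in $e^{ct}$. In the second case with $c$ imaginary, it is periodic with a period independent of $\gamma$. Otherwise it has a limit as $t\to\infty$, and is constant by recurrence.

Finitely many such $\phi$ separate the $T$-orbits. By analyticity, there is therefore an $l>0$ with

$$\exp_o(lv)=a(v)\cdot o,\qquad a(v)\in T,$$

for all unit vectors $v\in\mathfrak m$.

Identify the Lie algebra of $T$ with a proper subspace $\mathfrak t\subset\mathfrak m$. Locally write $a=\mathrm{Exp}\,\zeta$, with $\zeta$ homogeneous of degree zero. The Gauss lemma and conservation of the momenta of $T$ give $\langle v,\mathrm d\zeta\rangle=0$. So $\zeta$ is the gradient of $\langle v,\zeta\rangle$. Its derivative is then symmetric with values in $\mathfrak t$, and $\zeta$ depends only on the $\mathfrak t$-component of $v$.

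Near a unit vector orthogonal to $\mathfrak t$, homogeneity and continuity make $\zeta$ constant. By analyticity $a$ is constant, and $\exp_o(lv)=\exp_o(-lv)$ for all unit $v$. A geodesic loop in a homogeneous space closes smoothly, because the Killing momenta determine the velocity. So all unit speed geodesics have period $2l$. Lemma 2.3 now contradicts **H2**. ∎

*Proof of Theorem 1.1.* One direction is Example 1. For the other, suppose that $d(x_0,\cdot)$ is elementary near a point $y_0$, which we may take off the cut locus of $x_0$. Suppose also that the universal cover of $M$ is $M_1\times M_2$, with $M_1$ an irreducible de Rham factor that is not symmetric.

The universal cover of $G$ preserves this splitting. The stabilizer of the $M_1$-leaf through a lift of $y_0$ is transitive on that leaf. Its Lie algebra is a subalgebra of $\mathfrak g$, so it is the sum of its centre $\mathfrak z$ and the Lie algebra of a compact simply connected group $S$.

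Choose a subspace $\mathbb R^j\subset\mathfrak z$ that maps isomorphically onto a complement of the tangent space to the $S$-orbit. Then $\mathbb R^j\times S$ acts transitively on $M_1$, with connected isotropy group $K'\subset S$. So $M_1$ covers the compact Riemannian homogeneous space $M'=(\mathbb R^j/\mathbb Z^j)\times S/K'$, which satisfies **H2**.

The leaf map $(\zeta,sK')\mapsto\mathrm{Exp}(\zeta)s\cdot y_0$ is elementary in the coordinates of $M'$. Along it, $d(x_0,\cdot)^2$ differs by a constant from the squared distance to a point of $M_1$. Hence the squared distance of $M_1$ is elementary on an open set.

That function is analytic on the connected complement of the cut locus in $M_1\times M_1$, which contains the diagonal. So the differential field it generates does not depend on the open set. The formula therefore gives a tower as in **H1** for $M'$. This contradicts Proposition 5.2. ∎

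**Corollary 5.3.** *Let $M$ be as in Theorem 1.1. Each of the potential (1.1), its gradient, and the Riemannian logarithm is elementary on some open set if and only if $M$ is locally symmetric.*

*Proof.* The functions $V$, $|\mathrm{grad}\,V|$ and $|\exp_{x_0}^{-1}|$ are non-constant rational functions of $d(x_0,\cdot)$. So $d(x_0,\cdot)$ is algebraic over each of them. Conversely, all three objects are algebraic in the coordinates, $d$ and its first derivatives. ∎

**Corollary 5.4.** *A left-invariant metric on a compact connected simple Lie group has an elementary distance on some open set if and only if it is bi-invariant.*

*Proof.* Bi-invariant metrics are symmetric. Conversely, by Theorem 1.1 we may suppose that $G$ is simply connected and that the metric is symmetric.

By Ochiai and Takahashi [13], the identity component of the isometry group consists of products of left and right translations. So its Lie algebra is a sum of ideals $\mathfrak g\oplus\mathfrak k$, with $\mathfrak k\subset\mathfrak g$. The simple ideal $\mathfrak g$ acts transitively, so the symmetric space is irreducible. The isotropy algebra $\mathfrak k$ then acts irreducibly on $\mathfrak g$ by the adjoint action. It preserves the subspace $\mathfrak k\ne0$, and so $\mathfrak k=\mathfrak g$. ∎

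Simplicity is needed here. The group $\mathrm{SU}(2)\times\mathrm{SU}(2)$ has a left-invariant symmetric metric that is not bi-invariant [17, §1].

### 5.1. Example 2: The Rigid Body on $\mathrm{SO}(3)$

Give $\mathrm{SO}(3)$ the kinetic energy metric $\Omega^T\mathbb J\,\Omega$. By Corollaries 5.3 and 5.4, the distance and the force $\mathrm{grad}\,V$ are elementary exactly when the three principal moments of inertia are equal. Axial symmetry is not enough. For every other body, an elementary potential of the form (1.1) has to be built from a different distance, as is done in [8].

### 5.2. Example 3: Flag Manifolds

Let $G$ be compact, connected and simple, of rank at least two, with maximal torus $T$. A de Rham splitting of an invariant metric on the simply connected manifold $G/T$ would partition the roots into two closed symmetric subsets. Two such subsets are mutually orthogonal, which is impossible for an irreducible root system. So every invariant metric is irreducible.

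A compact simply connected irreducible symmetric space has $b_2\le1$, whereas $b_2(G/T)=\operatorname{rank}G$. Hence no $G$-invariant metric on $G/T$ has an elementary distance. This includes the normal metric. So the explicit distance of a bi-invariant metric on $G$ does not in general yield an elementary distance on a quotient of $G$.

## 6. Conclusions

Among compact Riemannian homogeneous spaces, the distance and the obstacle avoidance potential (1.1) are elementary precisely on the locally symmetric ones. This confirms the remark of [8] for elementary formulas and compact spaces, with no restriction on the invariant metric.

Two questions remain. First, the proof does not cover formulas that involve quadratures or other special functions, since the first integrals of Section 3 need not then be algebraic. Second, compactness cannot simply be dropped, because non-symmetric Damek–Ricci spaces have elementary distance functions [1]. A classification of the non-compact examples would be of interest for path planning on groups that have no bi-invariant metric.
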